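# A Short Convergence Proof for Two Splitting Projection Algorithms in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kutbi, Latif and Qin proposed two algorithms for finding a fixed point of a non-expansive self-mapping of a closed convex set $C$ that is also a zero of $A+B$. Here $A$ is monotone and $L$-Lipschitz on $C$, $B$ is maximally monotone with domain in $C$, and a common solution is assumed to exist. We derive their weak and strong convergence theorems from one elementary inequality. Applied at an iterate and tested against a solution, it gives the usual descent estimate. Applied at a weak cluster point and tested against the iterates, it shows that this point solves both problems at once. No weak continuity of $A$, maximality of $A+B$ or demiclosedness principle is used. The weak convergence theorem is obtained for square-summable errors, step sizes in a compact subinterval of $(0,1/L)$, and averaging parameters in a compact subinterval of $(0,1)$.

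**Keywords:** Tseng's splitting method; monotone operator; non-expansive mapping; shrinking projection method; zero point

**MSC:** 47H05; 47H09; 49J40

## 1. Introduction—Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is non-empty, closed and convex. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence. A mapping $A:C\to H$ is *$L$-Lipschitz*, where $L>0$, if
$$\|Ax-Ax'\|\le L\|x-x'\|,\quad \forall x,x'\in C.$$
A $1$-Lipschitz mapping $S:C\to C$ is called *non-expansive*, and $Fix(S)$ is its set of fixed points. A possibly set-valued mapping $B$ is *monotone* if
$$\langle u-u',x-x'\rangle\ge 0\quad\text{whenever } u\in Bx,\ u'\in Bx'.$$
It is *maximally monotone* if, in addition, it has no proper monotone extension. In that case, for each $r>0$, the resolvent $J_r=(Id+rB)^{-1}$ is a single-valued mapping from all of $H$ into $Dom(B)$ [1].

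We seek a point of
$$\Omega:=Fix(S)\cap(A+B)^{-1}(0)$$
under the following assumption.

**(H)** *$S:C\to C$ is non-expansive, $A:C\to H$ is monotone and $L$-Lipschitz, $B$ is maximally monotone on $H$ with $Dom(B)\subset C$, and $\Omega\neq\emptyset$.*

Methods for monotone Lipschitz mappings go back to the extragradient method of Korpelevich [2] and the forward-backward-forward method of Tseng [3]. For variational inequalities, these were combined with fixed-point iterations by Nadezhkina and Takahashi [4] and by Wang and Xu [5], respectively. Kutbi, Latif and Qin [6] treated general $B$ and allowed errors. Assuming (H) and sequential weak continuity of $A$, they obtained weak convergence of a Mann-type algorithm [6, Theorem 1]. They also obtained strong convergence [6, Theorem 2] of a shrinking projection algorithm of the type introduced in [7].

The main difficulty is to show that weak cluster points lie in $\Omega$, and this is customarily done in two parts. For $Fix(S)$, one invokes the demiclosedness principle [8]. For $(A+B)^{-1}(0)$, the argument in [6] uses weak continuity of $A$. The shortest proofs we know for Tseng's method use instead the weak-strong sequential closedness of the graph of a maximally monotone operator. They therefore need maximality of $A+B$, which is either assumed [9,10] or deduced from a sum theorem when $A$ is defined on all of $H$ [11, Theorem 2.5]. Under (H), where $A$ is given only on $C$, this maximality would have to be established first.

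In this paper, both parts are replaced by a second use of the descent inequality that these proofs already need. We take one step of the algorithm *from the cluster point* and put the iterates in the place normally occupied by a solution. In the limit, a sum of two squares is at most zero, and their vanishing gives the two required properties.

The inequality (Lemma 1) is essentially Tseng's [3], written in the manner of Solodov and Svaiter [12] (see also [13, Lemma 2.9]). Versions with an arbitrary test point are familiar from complexity analysis [14]. Lemma 2 combines two classical ideas: Opial's comparison of a weak limit with its image [8], and testing monotonicity at a resolvent point, as in Minty's theory [1]. The contribution here is to apply them to the whole composite step by means of Lemma 1, which we have not seen done elsewhere. Theorem 1 then follows by the standard quasi-Fejér argument (compare [11, Lemmas 2.1 and 2.2]), and Theorem 2 by a Cauchy sequence argument as in Bauschke, Chen and Wang [15]. Both arguments are written out in full.

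Apart from the existence of $J_r$, which is needed to state the algorithms, the main proofs use only basic Hilbert space facts. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. The metric projection $Proj_K$ onto a non-empty closed convex set $K$ is non-expansive and satisfies
$$\|w-Proj_Kg\|^2+\|Proj_Kg-g\|^2\le\|w-g\|^2,\quad\forall w\in K,\ g\in H.\tag{1}$$

Assume (H). For $x\in C$, $r>0$ and $e\in H$, the *step from $(x,r,e)$* is the triple $(y,z,t)$ given by
$$y=J_r(x-rAx-e),\qquad z=y-rAy+rAx+e,\qquad t=SProj_Cz.$$
By definition, $y\in Dom(B)\subset C$ and $x-rAx-e-y\in rBy$. Hence
$$\frac{x-z}{r}\in(A+B)y,\qquad \|z-y\|\le rL\|x-y\|+\|e\|.\tag{2}$$

**Lemma 1.** *Assume (H), and let $(y,z,t)$ be the step from $(x,r,e)$. If $p\in Dom(B)$ and $u\in(A+B)p$, then*
$$\|t-Sp\|^2\le\|x-p\|^2-\|x-y\|^2+\big(rL\|x-y\|+\|e\|\big)^2+2r\langle u,p-y\rangle.\tag{3}$$

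**Proof.** Since $p\in C$ and $SProj_C$ is non-expansive,
$$\|t-Sp\|^2\le\|z-p\|^2=\|x-p\|^2-\|x-y\|^2+\|z-y\|^2+2\langle x-z,p-y\rangle.$$
The inclusion in (2) and the monotonicity of $A+B$ give $\langle x-z,p-y\rangle\le r\langle u,p-y\rangle$. Now bound $\|z-y\|$ by (2). $\square$

**Lemma 2.** *Assume (H). Let $(y_n,z_n,t_n)$ be the step from $(x_n,r_n,e_n)$, where $x_n\in C$ and $r_n\in[c,d]\subset(0,1/L)$. If $e_n\to0$, $x_n-y_n\to0$ and $x_n-t_n\to0$, then the limit of every weakly convergent subsequence of $\{x_n\}$ lies in $\Omega$.*

**Proof.** By (2), $z_n-y_n\to0$. Hence $u_n:=(x_n-z_n)/r_n\in(A+B)y_n$ tends to $0$, and
$$\|Sy_n-y_n\|\le\|Sy_n-t_n\|+\|t_n-y_n\|\le\|y_n-z_n\|+\|t_n-y_n\|\to0.$$
Pass to a subsequence with $x_n\rightharpoonup x$. Then $x\in C$ and $y_n\rightharpoonup x$. Let $(y,z,t)$ be the step from $(x,c,0)$, and apply (3) to it with $(p,u)=(y_n,u_n)$:
$$\|t-Sy_n\|^2-\|x-y_n\|^2+(1-c^2L^2)\|x-y\|^2\le2c\langle u_n,y_n-y\rangle\to0.$$
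Write $t-Sy_n=h_n+(x-y_n)$, so that $h_n\to t-x$. The first two terms on the left combine to $\|h_n\|^2+2\langle h_n,x-y_n\rangle$, which tends to $\|t-x\|^2$. Thus
$$\|t-x\|^2+(1-c^2L^2)\|x-y\|^2\le0.$$
So $t=y=x$, and therefore $z=x$. Now (2) reads $0\in(A+B)x$, and the definition of $t$ reads $x=Sx$. $\square$

## 2. Main Results

**Theorem 1.** *Assume (H). Let $\{\alpha_n\}\subset[a,b]\subset(0,1)$ and $\{r_n\}\subset[c,d]\subset(0,1/L)$, and let $\{e_n\}\subset H$ satisfy $\sum_{n=0}^\infty\|e_n\|^2<\infty$. Define*
$$\begin{cases}x_0\in C,\\ y_n=J_{r_n}(x_n-r_nAx_n-e_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)SProj_C(y_n-r_nAy_n+r_nAx_n+e_n),\quad n\ge0.\end{cases}\tag{4}$$
*Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Proof.** The iterates stay in $C$ by convexity. Let $(y_n,z_n,t_n)$ be the step from $(x_n,r_n,e_n)$, and put $\theta=dL<1$ and $\varepsilon_n=\|e_n\|^2/(1-\theta)$. Convexity of the square gives $(\theta s+\|e_n\|)^2\le\theta s^2+\varepsilon_n$ for $s\ge0$. So, for every $p\in\Omega$, inequality (3) with $u=0$ yields
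$$\|t_n-p\|^2\le\|x_n-p\|^2-(1-\theta)\|x_n-y_n\|^2+\varepsilon_n.$$
Consequently,
$$\begin{aligned}\|x_{n+1}-p\|^2&=\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|t_n-p\|^2-\alpha_n(1-\alpha_n)\|x_n-t_n\|^2\\&\le\|x_n-p\|^2+\varepsilon_n-\delta_n,\end{aligned}$$
where $\delta_n=(1-b)\big[(1-\theta)\|x_n-y_n\|^2+a\|x_n-t_n\|^2\big]$. The nonnegative quantity $\|x_n-p\|^2+\sum_{k\ge n}\varepsilon_k$ thus drops by at least $\delta_n$ at step $n$. Hence $\|x_n-p\|$ converges and $\delta_n\to0$. In particular, $\{x_n\}$ is bounded, and by Lemma 2 all its weak subsequential limits lie in $\Omega$.

If $p$ and $q$ are two such limits, then
$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$
converges. Evaluating the limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. A bounded sequence with only one weak subsequential limit converges weakly to it. $\square$

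**Remark 1.** Theorem 1 contains [6, Theorem 1]. That result concerns the same iteration, and requires in addition that $A$ be sequentially weakly continuous, that $d<1/(\sqrt2L)$ and that $\sum_n\|e_n\|<\infty$.

The choice $S=Id$ gives a result on zeros alone.

**Corollary 1.** *Under the assumptions of Theorem 1 with $S=Id$, the sequence (4) converges weakly to a zero of $A+B$.*

The same two lemmas handle the second algorithm.

**Theorem 2.** *Assume (H). Let $\{\alpha_n\}\subset[0,a]$ with $a<1$, let $\{r_n\}\subset[c,d]\subset(0,1/(\sqrt2L))$, and let $e_n\to0$ in $H$. Fix $g\in H$ and define*
$$\begin{cases}x_0\in C,\quad C_0=C,\\ y_n=J_{r_n}(x_n-r_nAx_n-e_n),\\ v_n=\alpha_nx_n+(1-\alpha_n)SProj_C(y_n-r_nAy_n+r_nAx_n+e_n),\\ C_{n+1}=\{w\in C_n:\|v_n-w\|^2\le\|x_n-w\|^2-(1-\alpha_n)(1-2r_n^2L^2)\|x_n-y_n\|^2+2\|e_n\|^2\},\\ x_{n+1}=Proj_{C_{n+1}}g,\quad n\ge0.\end{cases}\tag{5}$$
*Then $\{x_n\}$ is well defined and converges strongly to $Proj_\Omega g$, the unique point of $\Omega$ nearest to $g$.*

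**Proof.** Suppose that $x_n\in C$ and that $C_n$ is closed and convex with $\Omega\subset C_n\subset C$, as holds for $n=0$. Let $(y_n,z_n,t_n)$ be the step from $(x_n,r_n,e_n)$. The terms $\|w\|^2$ cancel in the inequality defining $C_{n+1}$, so this set is closed and convex. For $p\in\Omega$, inequality (3) with $u=0$ and the bound $(s+s')^2\le2s^2+2s'^2$ give
$$\|t_n-p\|^2\le\|x_n-p\|^2-(1-2r_n^2L^2)\|x_n-y_n\|^2+2\|e_n\|^2.$$
Since $\|v_n-p\|^2\le\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|t_n-p\|^2$, we get $p\in C_{n+1}$. By induction, the iteration is well defined and $\Omega\subset C_n$ for all $n$.

By (1),
$$\|w-x_n\|^2+\|x_n-g\|^2\le\|w-g\|^2,\quad\forall w\in C_n,\ n\ge1.\tag{6}$$
Taking $w\in\Omega$ shows that $\|x_n-g\|$ is bounded. Taking $w=x_m$ with $m\ge n$ shows that it is nondecreasing for $n\ge1$, hence convergent, and then that $\{x_n\}$ is Cauchy. The limit $\bar x$ lies in every $C_n$, so we may put $w=\bar x$ in the definition of $C_{n+1}$:
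$$\|v_n-\bar x\|^2+(1-a)(1-2d^2L^2)\|x_n-y_n\|^2\le\|x_n-\bar x\|^2+2\|e_n\|^2\to0.$$
Thus $x_n-y_n\to0$ and $(1-a)\|t_n-x_n\|\le\|v_n-x_n\|\to0$. Lemma 2 gives $\bar x\in\Omega$. Finally, (6) yields $\|w-\bar x\|^2+\|\bar x-g\|^2\le\|w-g\|^2$ for all $w\in\Omega$. Hence $\bar x$ is the unique point of $\Omega$ nearest to $g$. $\square$

**Remark 2.** The case $g=x_0$ is [6, Theorem 2] without the weak continuity assumption; our $y_n,v_n$ are called $z_n,y_n$ there. That statement writes $x_0\in H$, although $Ax_0$ is defined only for $x_0\in C$. If $A$ is also given at a point $x_0\notin C$ and is $L$-Lipschitz on $C\cup\{x_0\}$, the proof above still applies. Indeed, (2) and (3) remain valid for $x=x_0$, and $x_n\in C$ for all $n\ge1$.

**Corollary 2.** *Under the assumptions of Theorem 2 with $S=Id$, the sequence (5) converges strongly to the zero of $A+B$ nearest to $g$.*

## 3. Applications

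We specialize the results to two of the problems considered in [6]. The first is the variational inequality, with solution set
$$VI(C,A)=\{x\in C:\langle Ax,w-x\rangle\ge0,\ \forall w\in C\}.$$

**Theorem 3.** *Let $S:C\to C$ be non-expansive, let $A:C\to H$ be monotone and $L$-Lipschitz, and suppose that $F:=Fix(S)\cap VI(C,A)\ne\emptyset$. Replace $J_{r_n}$ by $Proj_C$ in (4) and (5). With parameters and errors as in Theorem 1, the sequence (4) converges weakly to a point of $F$. With parameters and errors as in Theorem 2, the sequence (5) converges strongly to $Proj_Fg$.*

**Proof.** The normal cone operator $N_C$ is maximally monotone, with domain $C$ and resolvent $Proj_C$ [16]. Moreover, $(A+N_C)^{-1}(0)=VI(C,A)$. Apply Theorems 1 and 2 with $B=N_C$. $\square$

The second problem is convex minimization.

**Theorem 4.** *Let $f:H\to(-\infty,\infty]$ be a proper, convex, lower semicontinuous function that has a minimizer. Let $\{\alpha_n\}\subset[a,b]\subset(0,1)$, $\{r_n\}\subset[c,d]\subset(0,\infty)$ and $\sum_n\|e_n\|^2<\infty$. Define*
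$$\begin{cases}x_0\in H,\\ y_n=\arg\min_{w\in H}\Big\{f(w)+\dfrac{\|w-x_n+e_n\|^2}{2r_n}\Big\},\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)(y_n+e_n),\quad n\ge0.\end{cases}$$
*Then $\{x_n\}$ converges weakly to a minimizer of $f$.*

**Proof.** The operator $B=\partial f$ is maximally monotone, its zeros are the minimizers of $f$, and $y_n=J_{r_n}(x_n-e_n)$ [16]. Apply Theorem 1 with $C=H$, $S=Id$, $A=0$ and $L=1/(2d)$. $\square$
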